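# Dimension Analysis of Convex Surrogates for Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical classification, the labels are the nodes of a tree, and a prediction is charged its tree distance to the true label. A learner typically replaces this loss by a convex surrogate on $\mathbb R^d$ and fits $d$ real-valued functions. The least $d$ for which this can be consistent is the *convex calibration dimension*. For a tree with $n$ nodes and $D$ levels, the best previous upper bound that we know of is $\min\{n-1,O(D\log n)\}$.

We show that four dimensions suffice for every weighted tree, using an explicit piecewise linear surrogate with a linear regret bound. We also show that some trees need three, whatever convex surrogate and decoder are used. The worst case is therefore 3 or 4; we do not determine which.

The construction extends to taxonomies with multiple inheritance and to any confidence threshold $\tau$. If every label has at most $r$ paths from the root, then $2\lfloor r/\tau\rfloor$ dimensions suffice. This is exactly the worst case whenever $r/\tau$ is not an integer.

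## 1 Introduction

*Hierarchical classification* is the task of predicting a label that sits in a taxonomy, such as a topic directory or a tree of species. Some mistakes are worse than others, and an uncertain classifier can retreat to a more general label. The *tree-distance loss* captures both features: it is the length of the path from the prediction to the true label.

Discrete losses are hard to minimize directly. The usual remedy is to learn a function into $\mathbb R^d$ by minimizing a convex *surrogate*, and then decode its values. Since $d$ is the number of scalar functions to be learned, we would like it to be small. For ordinary classification with $n$ labels, consistency forces $d\ge n-1$ [1]. Ramaswamy, Tewari and Agarwal [2, 3] showed how to do much better for shallow trees. To our knowledge, it has remained open whether the dimension must grow with the size or the depth of the tree. We show that it need not grow with either.

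### 1.1 Background on Calibrated Surrogates

Fix a finite set of labels and a target loss $\ell(t,y)$, where $t$ ranges over finitely many predictions.

- **Surrogate.** A $d$-dimensional surrogate is a family of convex functions $L_y:\mathcal C\to[0,\infty)$, one per label, on a convex set $\mathcal C\subseteq\mathbb R^d$. It comes with a decoder $\psi$ from $\mathcal C$ to predictions.
- **Regret.** For a label distribution $p$, let $L_p=\sum_yp_yL_y$ and $H(p)=\inf L_p$. The surrogate regret is $\operatorname{reg}_L(x,p)=L_p(x)-H(p)$. The target regret $\operatorname{reg}_\ell(t,p)$ is defined in the same way from $\ell$.
- **Calibration.** The surrogate is calibrated if, for every $p$,
$$\inf\{L_p(x):\operatorname{reg}_\ell(\psi(x),p)>0\}>H(p).$$
- **Dimension.** $\mathrm{CC}(\ell)$ is the least dimension of a calibrated surrogate [1].

Calibration is equivalent to statistical consistency of surrogate minimization [1]. It follows from any bound $\operatorname{reg}_\ell\le c\cdot\operatorname{reg}_L$. Averaging such a bound over inputs gives the same bound for excess risks.

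**Example.** Under tree distance, moving a prediction across an edge helps exactly when the far side has probability above $1/2$. So the optimal predictions are the *medians* of $p$. On a star with labels at the leaves, predicting the center amounts to abstaining at half the cost of an error.

### 1.2 Overview of Contributions and Related Work

Our main results are an upper bound of four for all trees (Theorem 2) and a lower bound of three for deep binary trees (Theorem 5). Theorems 1 and 4 treat general taxonomies and thresholds.

#### 1.2.1 Connections to Data Structures and Geometry

The upper bound combines several known ideas. Depth-first numbering turns subtrees into intervals, as in ancestry labeling [8]. A heavy interval contains one of a few fixed quantiles; this is folklore in streaming, where a related task is finding hierarchical heavy hitters [9]. Quantiles minimize the pinball loss [10]. Estimating one statistic given another is known as conditional elicitation [11]. What we add is a way to merge the two stages into one jointly convex loss while keeping the second stage exact.

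Theorem 4 applies the Borsuk–Ulam theorem to a sphere familiar from the van Kampen–Flores theorem [12]. One step of Theorem 5 adapts an observation from utility theory: straight level lines of a convex function cannot fan out (see, e.g., [13]).

#### 1.2.2 Other Analyses of Surrogate Dimension

The closest work is [2], which identifies the optimal prediction for tree distance and reduces the problem to one abstention problem per level. Combined with the $\lceil\log_2 n\rceil$-dimensional abstention surrogate of [3], this gives dimension $O(D\log n)$.

The general lower bounds of [1, 4] examine the flats contained in a single decision region. We use their subgradient argument in Lemma 8. Our proof must also compare the geometry of different regions, and we know of no earlier lower bound above two for any tree.

A more restrictive notion, the embedding dimension, is studied in [5]. For other structured losses the dimension can be large: recent lower bounds are quadratic for multi-label $F_1$ [6] and exponential for the Jaccard measure [7].

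## 2 Technical Overview and Statements of Results

We state the results here, with the main ideas. Full proofs are in the appendices.

**Notation and Terminology.**

- A *taxonomy* is a finite directed acyclic graph in which every node is reachable from a root. Its nodes are the labels.
- Every node has at most $r$ paths from the root. Trees have $r=1$.
- $y\preceq a$ means that $y$ is $a$ or a descendant of $a$, and $p[a]=\sum_{y\preceq a}p_y$.
- Each non-root node $a$ has a weight $w_a>0$. In a tree, this is the length of the edge above $a$, and $d_T$ is the resulting distance.
- $\rho_\theta(z)=\max\{\theta z,(\theta-1)z\}$ is the pinball loss.

For $\tau\in(0,1)$, the *threshold loss* of a set $S$ of non-root nodes is
$$\ell_\tau(S,y)=\tau\sum_{a\in S,\ y\not\preceq a}w_a+(1-\tau)\sum_{a\notin S,\ y\preceq a}w_a .$$
An optimal set contains every $a$ with $p[a]>\tau$ and no $a$ with $p[a]<\tau$. Each wrong decision adds $w_a|p[a]-\tau|$ to the regret.

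Adding ancestors to an optimal set keeps it optimal, so requiring ancestor-closed predictions does not change $\mathrm{CC}(\ell_\tau)$. In a tree, if $S$ is the path from the root to $t$, then $d_T(t,y)=2\ell_{1/2}(S,y)$.

### 2.1 Labels as Sums of Interval Functions

The paths starting at the root form a tree under extension. Number them in depth-first preorder, and place path number $i$ at the point $3i$ of the real line. Let $Z_y$ be the position of a uniformly random path ending at $y$. In a tree, $Z_y$ is a constant.

Let $\pi$ be a path ending at a non-root node $a$. Write $w(\pi)=w_a$, and let $\|\pi\|$ be the total weight of its non-root nodes. The extensions of $\pi$, including $\pi$ itself, have consecutive numbers $i,\dots,i'$. Set
$$I_\pi=[3i-1,\,3i'+1],\qquad I_\pi^+=[3i-2,\,3i'+2].$$
For a label $y$, sum over all paths $\pi$ that end at a non-root node $a\succeq y$:
$$h_y=\sum_\pi w(\pi),\qquad P_y(u)=\sum_\pi w(\pi)\operatorname{dist}(u,I_\pi),\qquad Q_y(u)=\sum_\pi w(\pi)\operatorname{dist}(u,I^+_\pi).$$
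Our building block is the convex, piecewise linear function
$$\Psi_y(u,v)=\max\big\{\tau(v-h_y)+P_y(u),\ \ (1-\tau)(h_y-v)+Q_y(u)\big\}.$$
The coordinate $u$ selects a path, and $v$ says how far down that path to go.

### 2.2 Surrogates of Constant Dimension

Let $h=\max_yh_y$, $k=\lfloor r/\tau\rfloor$, and $\gamma=\frac12\big(\frac\tau r-\frac1{k+1}\big)>0$. For $x=(u_1,v_1,\dots,u_k,v_k)$, define
$$L_y(x)=\sum_{j=1}^k\Big(\frac{2h}{\gamma}\,\mathbb E\,\rho_{j/(k+1)}(Z_y-u_j)+\Psi_y(u_j,v_j)\Big).\tag{1}$$
Block $j$ *reports* a node $a$ if some path $\pi$ ending at $a$ has $u_j\in I_\pi$ and $v_j\ge\|\pi\|-w_a/2$. Let $S(x)$ be the set of reported nodes.

**Theorem 1.** *For every taxonomy, every $\tau\in(0,1)$, and all $x,p$,*
$$\operatorname{reg}_{\ell_\tau}(S(x),p)\le2\operatorname{reg}_L(x,p).$$
*Hence $\mathrm{CC}(\ell_\tau)\le2\lfloor r/\tau\rfloor$.*

The first term of (1) pulls $u_j$ toward a quantile. The second term disturbs this pull, but not enough to move $u_j$ out of the heavy intervals assigned to it. For fixed $u_j$, the slope in $v_j$ at the depth of $a$ is exactly $\tau-p[a]$.

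For a tree with $\tau=1/2$ there are two blocks, and each reports a path from the root. Let $t(x)$ be the endpoint of the heavier path, with ties broken arbitrarily.

**Theorem 2.** *For every weighted tree $T$, the surrogate (1) with $\tau=1/2$ satisfies*
$$\operatorname{reg}_{d_T}(t(x),p)\le8\operatorname{reg}_L(x,p).$$
*Hence $\mathrm{CC}(d_T)\le4$.*

For trees, the loss and a subgradient can be computed in time linear in the depth of $y$. The small dimension has a cost in scale: $u_j$ ranges over an interval of length about $3n$, and losses can be of order $nh$. With logarithmically many dimensions, this cost disappears.

**Proposition 3.** *Let $\iota$ be an isometric embedding of a weighted $n$-node tree into $\ell_\infty^d$. Then $L_y(x)=\|x-\iota(y)\|_\infty$ has a decoder with $\operatorname{reg}_{d_T}\le2\operatorname{reg}_L$.*

Such an embedding exists with $d=O(\log n)$ [14]. For a star, this is essentially the surrogate of [3].

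**Roadmap for Proofs.** Appendix B proves Theorems 1 and 2 and Proposition 3.

### 2.3 A Lower Bound for General Thresholds

**Theorem 4.** *For every integer $r\ge1$ and every $\tau\in(0,1)$, some taxonomy with at most $r$ root paths per node has $\mathrm{CC}(\ell_\tau)\ge2(\lceil r/\tau\rceil-1)$.*

So the dimension in Theorem 1 is optimal when $r/\tau$ is not an integer. Over trees, the worst case is exactly 2 for $\tau>1/2$, and exactly 4 for $1/3<\tau<1/2$.

**Roadmap for Proofs.** Appendix C derives this from the antipodal lemma of Appendix A.

### 2.4 Tree Distance Needs Three Dimensions

Tree distance sits at the boundary $\tau=1/2$, where Theorem 4 gives only two. Let $T^*$ be the complete binary tree of height 12, with each edge subdivided into three edges.

**Theorem 5.** *If $T$ contains $T^*$ as a subgraph, then $\mathrm{CC}(d_T)\ge3$ for all positive edge lengths. In particular, this holds for the complete binary tree of height 36.*

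We do not assume that the surrogate is smooth or polyhedral, or that its minima are attained.

The proof studies the distributions that put half their mass on each side of an edge. In the plane, either they share a minimizer, or their minimizers sweep out a strip of parallel segments. The strips of nested and disjoint subtrees cannot all fit side by side, so shared minimizers must occur throughout the tree. These impose linear equations on subgradients, and the equations turn out to be inconsistent.

**Roadmap for Proofs.** Appendix D.1 gives the local constraints, D.2 constructs the strips, and D.3 derives the contradiction.

### 2.5 Summary of Contributions

The table lists worst-case dimensions.

| Taxonomies | Loss | Dimension | Theorems |
|---|---|---|---|
| Trees | tree distance | 3 or 4 | 2, 5 |
| Trees | $\ell_\tau$, $\tau>1/2$ | 2 | 1, 4 |
| At most $r$ root paths | $\ell_\tau$, $r/\tau\notin\mathbb Z$ | $2\lfloor r/\tau\rfloor$ | 1, 4 |
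| At most $r$ root paths | $\ell_\tau$, $r/\tau\in\mathbb Z$ | between $2r/\tau-2$ and $2r/\tau$ | 1, 4 |

## A Preliminaries from Convex Analysis

This appendix concerns an arbitrary calibrated surrogate and is used only for the lower bounds.

We may assume that $\mathcal C$ has nonempty interior $\Omega$. Otherwise, pass to its affine hull and add ignored coordinates ranging over $[0,1]$.

Replace each $L_y$ by its closure, a lower semicontinuous convex function $\mathbb R^d\to[0,\infty]$. It is unchanged on $\Omega$, and its boundary values are limits along segments from any point of $\Omega$ [15, Theorem 7.5]. So all finite losses at a point can be approximated simultaneously from $\Omega$, and $H$ is unchanged. We use $0\cdot\infty=0$ and write $M(p)=\operatorname{argmin}L_p$.

Two distributions *conflict* if they share no optimal target prediction. We use three facts.

**(F1)** *Conflicting distributions have no common minimizing sequence.* Indeed, such a sequence could be moved into $\Omega$. By calibration, its decodings would eventually be optimal for both.

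**(F2)** *$H$ is continuous. If $p_k\to p$ and $\operatorname{reg}_L(x_k,p_k)\to0$, then $\operatorname{reg}_L(x_k,p)\to0$.* As an infimum of linear functions, $H$ is upper semicontinuous. As a finite concave function on a simplex, it is lower semicontinuous [15, Theorem 10.2]. The second claim holds because losses are nonnegative and $p\le(1+o(1))p_k$ coordinatewise.

**(F3)** *For every $p$, there are affine functions $l_y\le L_y$, for $y\in\operatorname{supp}p$, with $\sum_yp_yl_y\equiv H(p)$.* This is [15, Theorem 16.4] evaluated at zero. That theorem says that, when the relative interiors of the domains meet, the conjugate of a sum is the infimal convolution of the conjugates, and the infimum is attained.

We call $(l_y)$ a *certificate* for $p$, and write $g_y$ for the gradient of $l_y$. At every $x\in M(p)$ we have $l_y(x)=L_y(x)$, so $g_y\in\partial L_y(x)$.

**Lemma 6.** *Let $\xi\mapsto p(\xi)$ be continuous on the sphere $\mathbb S^k$, with $p(\xi)$ and $p(-\xi)$ in conflict for every $\xi$. Then $d>k$. If $d=k+1$, there is no direction $z\neq0$ along which the losses of all labels used by this family are nonincreasing.*

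*Proof.* Fix $\varepsilon>0$. Each $p(\xi)$ has a point of $\Omega$ with regret below $\varepsilon$, and by (F2) the same point works near $\xi$. A partition of unity and convexity give a continuous map $x:\mathbb S^k\to\Omega$ with $\operatorname{reg}_L(x(\xi),p(\xi))<\varepsilon$.

The Borsuk–Ulam theorem says that every continuous map $\mathbb S^k\to\mathbb R^k$ identifies two antipodal points. If $d\le k$, this gives $x(\xi)=x(-\xi)$ for some $\xi$. If $d=k+1$ and $z$ exists, apply the theorem after projecting along $z$, and take whichever of $x(\pm\xi)$ is further along $z$.

In both cases, one point has regret below $\varepsilon$ for both $p(\xi)$ and $p(-\xi)$. Let $\varepsilon\to0$ along a sequence on which $\xi$ converges. Then (F2) contradicts (F1). ∎

We will use the following odd map. Identify $\mathbb S^{2k-1}$ with the unit vectors of $\mathbb R^{2k+1}$ whose coordinates sum to zero. Obtain $\zeta(\xi)$ by subtracting the median coordinate from every coordinate of $\xi$, and rescaling to $\ell_\infty$ norm one. The map $\zeta$ is continuous and odd. Its positive part $\zeta^+$ has at most $k$ nonzero coordinates.

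## B Analysis of the Surrogates

### B.1 General Taxonomies

**Theorem (Restatement of Theorem 1).** *The surrogate (1) satisfies $\operatorname{reg}_{\ell_\tau}(S(x),p)\le2\operatorname{reg}_L(x,p)$.*

*Proof.* Let $B_j(u,v)$ be the expectation under $p$ of the $j$th summand of (1), and let $G_j(u)=\min_vB_j(u,v)$. Then $\operatorname{reg}_L(x,p)=R_u+R_v$, where
$$R_u=\sum_j\big(G_j(u_j)-\inf G_j\big),\qquad R_v=\sum_j\big(B_j(u_j,v_j)-G_j(u_j)\big).$$

*The depth coordinates.* Put $\chi_\pi(u)=1-\operatorname{dist}(u,I_\pi)+\operatorname{dist}(u,I_\pi^+)$. This lies in $[0,1]$, equals one on $I_\pi$, and vanishes outside the interior of $I_\pi^+$. Let
$$\phi_y=h_y-P_y+Q_y=\sum_\pi w(\pi)\chi_\pi,$$
summing over the same paths as in $h_y$. Comparing the two terms of each maximum shows that
$$\Psi_y(u,v)=\rho_\tau(v-\phi_y(u))+(1-\tau)P_y(u)+\tau Q_y(u).\tag{2}$$
In particular, $\Psi_y\ge0$.

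Suppose $u\in I_\pi$, where $\pi$ ends at $a$. Then $\chi_{\pi'}(u)=1$ for every nontrivial prefix $\pi'$ of $\pi$. Also $\chi_{\pi'}(u)=0$ if $\pi'$ is neither a prefix nor an extension of $\pi$. Therefore
$$y\preceq a\ \Rightarrow\ \phi_y(u)\ge\|\pi\|,\qquad\quad y\not\preceq a\ \Rightarrow\ \phi_y(u)\le\|\pi\|-w_a.$$
By (2), the convex function $B_j(u,\cdot)$ has slope $\tau-p[a]$ on $(\|\pi\|-w_a,\|\pi\|)$.

The paths with $u_j\in I_\pi$ form a chain, so these depth intervals are disjoint. Say that block $j$ *errs* on such a path in either of two cases:

- $p[a]<\tau$ and $v_j$ is at least the midpoint of its depth interval;
- $p[a]>\tau$ and $v_j$ is below that midpoint.

In both cases, at least half of the interval lies between $v_j$ and the minimizers of $B_j(u_j,\cdot)$. Summing over all errors of all blocks gives
$$\sum_{\text{errors}}w_a|p[a]-\tau|\le2R_v.\tag{3}$$
Every wrongly included node is counted in (3).

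*The path coordinates.* Suppose $p[a]>\tau$. Fix a path $\pi$ ending at $a$, with extensions numbered $i,\dots,i'$. Every $y\preceq a$ has a root path extending $\pi$. So $Z=Z_Y$, with $Y\sim p$, lies in $[3i,3i']$ with probability at least $\tau/r=\frac1{k+1}+2\gamma$. Hence some $j\in\{1,\dots,k\}$ satisfies
$$\Pr[Z<3i]+\gamma\le\frac j{k+1}\le\Pr[Z\le3i']-\gamma.$$

The right derivative of $\mathbb E\rho_\theta(Z-u)$ in $u$ is $\Pr[Z\le u]-\theta$, and each $\Psi_y$ is $h$-Lipschitz in $u$. Thus $G_j$ has slope at most $-h$ to the left of $3i$, and at least $h$ to the right of $3i'$. It follows that either $u_j\in I_\pi$ or $R_u\ge h$.

If $R_u<h$, then every wrongly omitted node is also counted in (3). Otherwise, the wrongly omitted nodes contribute at most $\sum_aw_ap[a]\le h\le R_u$ to the regret. In both cases, the target regret is at most $2R_v+R_u$. ∎

### B.2 Tree Distance

**Theorem (Restatement of Theorem 2).** *For a tree and $\tau=1/2$, $\operatorname{reg}_{d_T}(t(x),p)\le8\operatorname{reg}_L(x,p)$.*

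*Proof.* Let $S_1,S_2$ be the reported paths, with $S_1$ the one chosen, and let $S=S_1\cup S_2$. Replacing $S$ by $S_1$ changes the expected threshold loss by
$$E=\sum_{a\in S_2\setminus S_1}w_a\big(p[a]-\tfrac12\big).$$
Suppose $E>0$. The top node of $S_2\setminus S_1$ then has subtree probability $\frac12+\delta$ for some $\delta>0$, and $E\le\delta\,w(S_2\setminus S_1)$.

The set $S_1\setminus S_2$ has at least as much weight, and it lies in a disjoint subtree. So each of its nodes has $p[a]\le\frac12-\delta$, which gives $E\le\operatorname{reg}_{\ell_{1/2}}(S,p)$. This bound is trivial when $E\le0$. Hence
$$\operatorname{reg}_{d_T}(t(x),p)=2\operatorname{reg}_{\ell_{1/2}}(S_1,p)\le4\operatorname{reg}_{\ell_{1/2}}(S,p),$$
and Theorem 1 finishes the proof. ∎

*Proof of Proposition 3.* Regard the edges of $T$ as real segments. For a given $x$, the balls of radius $L_y(x)$ about the nodes $y$ intersect pairwise, by the triangle inequality. Pairwise intersecting subtrees have a common point. So some point $z$ has $d_T(z,y)\le L_y(x)$ for all $y$.

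Expected distance is affine along each edge, so it is minimized at a node. Since $L_y(\iota(t))=d_T(t,y)$, the two optimal risks agree. Thus the regret of $z$ is at most $\operatorname{reg}_L(x,p)$. Decode $x$ to the node nearest $z$. Regret is nonnegative and affine on the edge containing $z$, so this at most doubles it. ∎

## C The Lower Bound for General Thresholds

**Theorem (Restatement of Theorem 4).** *Let $k=\lceil r/\tau\rceil-1$. Some taxonomy with at most $r$ root paths per node has $\mathrm{CC}(\ell_\tau)\ge2k$.*

*Proof.* The nodes are the subsets of $\{1,\dots,2k+1\}$ of size at most $r$. The empty set is the root, and the singletons are its children. Each larger set is a child of each of its singletons. Every node has at most $r$ root paths.

Let $\lambda=\min\{1,r/k\}$, so that $\lambda>\tau$. For $\xi\in\mathbb S^{2k-1}$, put $\mu=\lambda\zeta^+(\xi)$. Its entries lie in $[0,1]$ and sum to at most $r$.

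Lay half-open intervals of lengths $\mu_1,\dots,\mu_{2k+1}$ end to end. Draw $U$ uniformly from $[0,1)$, and let $Y$ be the set of indices whose intervals meet $U+\mathbb Z$. Then $|Y|\le r$ and $\Pr[a\in Y]=\mu_a$. The law $p(\xi)$ of $Y$ is continuous in $\xi$.

Some coordinate $a$ has $|\zeta_a(\xi)|=1$. So $p[\{a\}]$ equals $\lambda>\tau$ under one of $p(\pm\xi)$, and zero under the other. The two distributions conflict, and Lemma 6 gives $d\ge2k$. ∎

## D Analysis of Planar Surrogates

We prove Theorem 5 by contradiction. Fix a calibrated surrogate for $d_T$ with $d=2$, normalized as in Appendix A. All distributions below are supported on $T^*$, and "leaf" means a leaf of $T^*$.

Two distributions conflict if they have strict majorities on opposite sides of an edge. A distribution is *tied* at an edge if each side has mass $1/2$. It is *rich* if its support contains three leaves.

### D.1 Local Constraints

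**Lemma 7.** *If $p$ is rich, the sublevel sets of $L_p$ are compact. The union of $M(p)$ over a closed segment of rich distributions is compact and connected.*

*Proof.* An unbounded sublevel set contains a ray, in some direction $z$. Each $L_y$ with $p_y>0$ is bounded on that ray. It is therefore nonincreasing along $z$ everywhere [15, Theorem 8.6].

Take three leaves in the support, with uniform distribution $\bar p$. For $\xi\in\mathbb S^1$, define a distribution on them by
$$p(\xi)=\zeta^+(\xi)+\big(1-\|\zeta^+(\xi)\|_1\big)\bar p.$$
One of $p(\pm\xi)$ is a point mass at a leaf to which the other gives mass at most $1/3$. So they conflict, contradicting Lemma 6.

Thus $M(p)$ is nonempty, compact and convex. By (F2), if $p_k\to p$ and $x_k\in M(p_k)$, then a subsequence of $x_k$ converges to a point of $M(p)$. So $M$ is upper semicontinuous with compact connected values, which gives the last claim. ∎

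**Lemma 8.** *Fix $x\in\mathbb R^2$ and an edge. Let $\sigma_y=-1$ on one side of the edge and $\sigma_y=1$ on the other. There is a vector $b$ with the following property. For every $q$ tied at the edge with $x\in M(q)$, every certificate for $q$ satisfies*
$$\langle g_y,b\rangle=\sigma_y\qquad(y\in\operatorname{supp}q).\tag{4}$$

*Proof.* These are linear equations in $b$. If they are inconsistent, so are finitely many of them. Then there are finitely many such distributions $q^k$, with certificate gradients $g^k_y$, and real numbers $\eta_{k,y}$ for $y\in\operatorname{supp}q^k$, such that
$$\sum_{k,y}\eta_{k,y}g^k_y=0,\qquad\sum_{k,y}\eta_{k,y}\sigma_y\ne0.$$
For small $\varepsilon$, the weights $q^k_y\pm\varepsilon\eta_{k,y}$ are positive. Sum them over $k$ and normalize, to obtain distributions $q^\pm$.

The corresponding weighted sums of subgradients at $x$ vanish, so $x\in M(q^+)\cap M(q^-)$. But $q^+$ and $q^-$ have strict majorities on opposite sides of the edge. This contradicts (F1). ∎

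A *cluster* is the set of leaves below a non-root node of the original binary tree. Let $A$ be a cluster, and let $B$ be a nonempty set of leaves outside $A$, with $|A\cup B|\ge3$. Put $\sigma_y=-1$ on $A$ and $\sigma_y=1$ on $B$, and define
$$F(A,B)=\{p:\ p(A)=p(B)=1/2\}.$$
Let $F^\circ(A,B)$ consist of the members whose support is all of $A\cup B$.

For $p_0\in F^\circ(A,B)$ and $p_1\in F(A,B)$, write $p_s=(1-s)p_0+sp_1$. A point is *intermediate* for $(p_0,p_1)$ if it lies in $M(p_s)$ for some $0<s<1$, but in neither $M(p_0)$ nor $M(p_1)$.

**Lemma 9.** *Let $x\in M(p_s)$ be intermediate. Take a certificate for $p_s$, and put $G_i=\sum_y(p_i)_yg_y$ for $i=0,1$.*

1. *Exactly one vector $b$ satisfies (4) for this certificate, and it is the same for all certificates of $p_s$.*
2. *$G_0$ and $G_1$ are nonzero, oppositely directed, and orthogonal to $b$.*
3. *The line $x+\mathbb Rb$ strictly separates $M(p_0)$ from $M(p_1)$.*

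*Proof.* Lemma 8 supplies one $b$ that works for all certificates. The vector $G_i$ is a subgradient of $L_{p_i}$ at a non-minimizer, so it is nonzero. Also $(1-s)G_0+sG_1=0$, and $\langle G_i,b\rangle=\sum_y(p_i)_y\sigma_y=0$.

Since $\langle g_y,b\rangle\ne0$, the gradients span $\mathbb R^2$, so $b$ is unique. Finally, $\langle G_i,x'-x\rangle<0$ for every $x'\in M(p_i)$. ∎

### D.2 Strips of Parallel Segments

A *$b$-segment* for $(A,B)$ is a nondegenerate segment parallel to $b$ on which every $L_y$, $y\in A\cup B$, is finite and affine, with derivative $\sigma_y$ along $b$. Given $b$, we use coordinates $(u,v)$ in which $b=(0,1)$. We say that $(u,v)$ lies *over* $u$.

**Lemma 10.** *Let $p_0\in F^\circ(A,B)$, let $p_1\in F(A,B)$ be rich, and suppose $M(p_0)\cap M(p_1)=\emptyset$. Then, for a single vector $b$, the intermediate points form a family of $b$-segments, one over each point of a nonempty open interval. In one direction along this interval, $L_{p_0}$ strictly increases and $L_{p_1}$ strictly decreases to $H(p_1)$.*

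*Proof.* Write $f_i=L_{p_i}$.

*Step 1: parametrizing the intermediate points.* Let $\alpha_0=H(p_0)$ and $\alpha_1=\min_{M(p_1)}f_0\in(\alpha_0,\infty]$. For $\alpha\geq\alpha_0$, let
$$\beta(\alpha)=\min\{f_1(x):f_0(x)\le\alpha\},$$
and let $N_\alpha$ be the compact convex set of minimizers.

The function $\beta$ is convex and nonincreasing, and it is finite for $\alpha>\alpha_0$. On $(\alpha_0,\alpha_1)$ it exceeds $H(p_1)$, and it tends to $H(p_1)$ at the right end. So it is continuous and strictly decreasing there, and $f_0=\alpha$ on $N_\alpha$. From now on, $\alpha$ ranges over $(\alpha_0,\alpha_1)$.

If $-\mu<0$ is a subgradient of $\beta$ at $\alpha$, then $N_\alpha$ minimizes $f_1+\mu f_0$. So its points are intermediate. Conversely, an intermediate point $x$ minimizes a positive combination of $f_0$ and $f_1$. Hence $\alpha_0<f_0(x)<\alpha_1$ and $x\in N_{f_0(x)}$.

A certificate for that combination agrees with the losses on $N_\alpha$, where $f_0$ is constant. By Lemma 9, $N_\alpha$ lies in a line with direction $b_\alpha$, and the losses have derivatives $\sigma_y$ along $b_\alpha$ on $N_\alpha$.

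By compactness and lower semicontinuity, $N_{\alpha'}$ lies within distance $o(1)$ of $N_\alpha$ as $\alpha'\to\alpha$.

*Step 2: the lengths are locally bounded below.* Fix a compact interval $K\subset(\alpha_0,\alpha_1)$. Let $m_A,m_B$ be the subdivision nodes on the edge above $A$, with $m_A$ nearer to $A$. Choose $i\in A$ and $j\in B$, and put
$$q^A=\tfrac12(\delta_i+\delta_{m_A}),\qquad q^B=\tfrac12(\delta_j+\delta_{m_B}).$$
Every distribution in the triangle with vertices $p_0,p_1,q^A$ is tied at the edge just below $m_A$. Call the coefficient of $q^A$ the *height* of a point of this triangle. For small $\theta>0$, let $X^A$ be the union of $M(q)$ over its points $q$ of height $\theta$. By Lemma 7, $X^A$ is compact and connected.

We claim that every $x\in X^A$ is a minimizer for some boundary point of the triangle of height at most $\theta$. Suppose $x\in M(q)$ with $q$ interior, and take a certificate for $q$. By Lemma 8, the affine map $q'\mapsto\sum_yq'_yg_y$ sends the triangle into a line. Its zero set therefore contains a chord through $q$. The point $x$ is a minimizer along the whole chord, and one end of the chord has height at most $\theta$.

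Now fix $\alpha\in K$, and consider where that boundary point lies.

- On the side $p_0q^A$: then $f_0(x)\le\alpha$ by (F2), once $\theta$ is small enough depending only on $K$.
- On the side $p_1q^A$: likewise, $f_1(x)\le\beta(\alpha)$.
- On the side $p_0p_1$: one of these two inequalities holds, since otherwise the points of $N_\alpha$ would be strictly better than $x$.

So the closed sets $\{f_0\le\alpha\}$ and $\{f_1\le\beta(\alpha)\}$ cover $X^A$. Both meet $X^A$, at minimizers for the two ends of the segment of height $\theta$. By connectedness, $X^A$ meets their intersection, which is $N_\alpha$.

The same argument with $q^B$ gives a compact set $X^B$ meeting every $N_\alpha$, $\alpha\in K$. The distributions defining $X^A$ and $X^B$ have strict majorities on opposite sides of the edge $m_Am_B$, so these two sets are disjoint. Hence each such $N_\alpha$ has length at least $c=\operatorname{dist}(X^A,X^B)>0$.

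*Step 3: $b_\alpha$ is constant.* Fix $\alpha$ in the interior of $K$. Choose coordinates with $b_\alpha=(0,1)$ and $N_\alpha\subset\{u=0\}$. By Lemma 9(2) and the subgradient inequalities for $G_0,G_1$, we may orient them so that $u$ has the sign of $\alpha'-\alpha$ on $N_{\alpha'}$. There are then points of $\overline\Omega$ on both sides of $N_\alpha$, so its relative interior lies in $\Omega$.

If a convex function is affine on a segment, its subdifferential is constant on the relative interior of that segment. So there are constants $\kappa_y^\pm$ such that
$$L_y(u,v)=L_y(0,v)+\kappa_y^\pm u+o(|u|)\qquad\text{as }u\to0^\pm.\tag{5}$$
The difference quotients are monotone in $u$ and continuous in $v$. By Dini's theorem, (5) holds uniformly on compact subsets of the relative interior of $N_\alpha$.

Let $\kappa^\pm=\sum_y(p_0)_y\kappa_y^\pm$. The subdifferential of $f_0$ at these points is $[\kappa^-,\kappa^+]\times\{0\}$. It contains $G_0$, whose first coordinate is positive, and it does not contain zero. So $\kappa^\pm>0$.

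Let $\alpha'=\alpha+\eta$ with $\eta\to0$, and let $x_1=(u_1,v_1)$ and $x_2=(u_2,v_2)$ trisect $N_{\alpha'}$. By Steps 1 and 2, $v_1$ and $v_2$ stay away from each other and from the ends of $N_\alpha$. Since $f_0(x_i)=\alpha+\eta$, (5) gives $u_i=\eta/\kappa^\pm+o(|\eta|)$. Therefore
$$u_2-u_1=o(|\eta|),\qquad\sigma_y\big(L_y(x_2)-L_y(x_1)\big)=v_2-v_1+o(|\eta|).$$
Dividing $x_2-x_1$ by the second quantity gives $b_{\alpha'}$. Thus $b_{\alpha+\eta}=b_\alpha+o(|\eta|)$. The function $\alpha\mapsto b_\alpha$ has derivative zero everywhere, so it is constant.

The horizontal position of $N_\alpha$ is continuous and strictly increasing in $\alpha$, which completes the proof. ∎

Call $(A,B)$ *flat* if a single point lies in $M(p)$ for every $p\in F(A,B)$. Flatness passes to subsets of $A$ and $B$.

If $(A,B)$ is not flat, then some $p_0,p_1\in F^\circ(A,B)$ have no common minimizer. Otherwise $H$ would be affine on $F^\circ(A,B)$, and so on $F(A,B)$ by continuity. A minimizer at a point of $F^\circ(A,B)$ would then have a nonnegative affine regret with a relative interior zero. Its regret would vanish on all of $F(A,B)$.

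**Lemma 11.** *If $(A,B)$ is not flat, there are a vector $b$ and a nonempty interval $J$ such that:*

1. *a $b$-segment lies over every point of $J$;*
2. *every rich $q\in F(A,B)$ has a minimizer over the closure $\overline J$;*
3. *every rich $q\in F(A,B)$ has a certificate satisfying (4) with this $b$.*

*Proof.* Choose $p_0,p_1\in F^\circ(A,B)$ without a common minimizer, and take $b$ from Lemma 10. Fix $x$ in the relative interior of one of the resulting segments, and take $g_y,G_0,G_1$ as in Lemma 9. Let $J$ be the largest interval that contains the horizontal coordinate of $x$ and has property 1.

If $x\in M(q)$, then properties 2 and 3 hold, since every subgradient of $L_y$ at $x$ has slope $\sigma_y$ along $b$.

Otherwise, $\sum_yq_yg_y$ is nonzero and orthogonal to $b$. So it is directed oppositely to one of $G_0,G_1$, say $G_0$. Then $x$ is intermediate for $(p_0,q)$. In particular, $M(p_0)\cap M(q)=\emptyset$, since otherwise the minimizers of a mixture would be exactly this intersection.

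Apply Lemma 10 to $(p_0,q)$. By Lemma 9(1) at $x$, its vector is again $b$, so its interval $J'$ lies in $J$. Orient the horizontal axis so that $L_q$ decreases along $J'$. By Lemma 7, points of these segments accumulate at some $x^*\in M(q)$ over $u^*=\sup J'$. This proves property 2.

For property 3, let $\Pi$ be the horizontal projection of $\Omega$, and define on $\Pi$
$$\lambda_y(u)=\inf_v\big(L_y(u,v)-\sigma_yv\big),\qquad\Lambda_p=\sum_yp_y\lambda_y.$$
These functions are convex, and the certificate at $x$ shows that they are finite. On every $b$-segment, $L_y=\lambda_y+\sigma_yv$. Hence, along $J'$, $\Lambda_{p_0}$ strictly increases and $\Lambda_q$ decreases to $H(q)$.

Suppose $u^*$ is the right endpoint of $\Pi$. Then $\inf_\Pi\Lambda_q=H(q)$ by convexity. Apply the duality in (F3) to the functions $\lambda_y$, and add $\sigma_yv$ to each minorant. This gives the required certificate.

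Suppose instead that $u^*\in\Pi$. Using left derivatives, put
$$l_y(u,v)=\lambda_y(u^*)+\lambda_y'(u^*)(u-u^*)+\sigma_yv.$$
Then $l_y\le L_y$, with equality at $x^*$ by lower semicontinuity. Also $\Lambda_{p_0}'(u^*)>0\ge\Lambda_q'(u^*)$.

If $\Lambda_q'(u^*)=0$, then $(l_y)$ is the required certificate. If not, $(l_y)$ is a certificate for a mixture of $p_0$ and $q$ that is minimized at $x^*$. Its gradients span $\mathbb R^2$ and satisfy (4) with $b$. So $b$ is the vector that Lemma 8 gives at $x^*$, and it works for every certificate of $q$. ∎

### D.3 Comparing Different Edges

Write $U^c$ for the set of leaves outside a cluster $U$. Children and heights refer to the original binary tree.

**Lemma 12.** *Every cluster $U$ of height at least two has a grandchild $S$ such that $(S,U^c)$ is flat.*

*Proof.* Suppose not. Let $A,C$ be the children of $U$, and let $A_1,A_2$ be the children of $A$. Then $(S,U^c)$ is not flat for $S\in\{A_1,A_2,C\}$. So Lemma 11 applies to $(V,V^c)$ for each $V\in\{A_1,A_2,A,C,U\}$. It gives a vector $b_V$ and an interval $J_V$.

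*The strips are parallel.* Fix $S\in\{A_1,A_2,C\}$. Choose $p_0,p_1\in F^\circ(S,U^c)$ with an intermediate point $x\in M(p_s)$. For each $V$ with $S\subseteq V\subseteq U$, these distributions are rich members of $F(V,V^c)$.

By Lemmas 11(3) and 9(1), $b_V$ is the same for all such $V$. By Lemmas 11(2) and 9(3), $x$ lies over a point strictly between two points of $\overline{J_V}$, and hence over $J_V$. Letting $S$ vary, we find that all five vectors equal a single $b$, and that $J_A$ meets both $J_{A_1}$ and $J_{A_2}$.

*Disjoint clusters have disjoint intervals.* Suppose disjoint clusters $V,V'$ had $b$-segments on the same vertical line. A label in $V$ has slope $-1$ on the first segment and $+1$ on the second. By convexity, the first lies below the second. A label in $V'$ gives the opposite order, which is impossible.

*The contradiction.* Orient the axis so that $J_A$ is to the left of $J_C$. Name the children so that $J_{A_1}$ is to the left of $J_{A_2}$. Choose $u\in J_A\cap J_{A_2}$, so that
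$$\sup J_{A_1}\le u\le\inf J_C.$$
Take $q\in F^\circ(A_1,C)$, which is rich. By Lemma 11(2), the convex set $M(q)$ has points over $\overline{J_{A_1}}$ and over $\overline{J_C}$. It therefore has a point $x'$ over $u$.

Pick $i\in A_1$ and $j\in C$. By Lemma 11(3) for $(C,C^c)$, at $x'$ the loss $L_i$ has a subgradient of vertical slope $+1$, and $L_j$ has one of vertical slope $-1$.

On the $b$-segment for $(A,A^c)$ over $u$, these two slopes are reversed. Convexity of $L_i$ puts this segment weakly below $x'$, and convexity of $L_j$ puts it weakly above $x'$. But the segment is nondegenerate. ∎

**Theorem (Restatement of Theorem 5).** *If $T$ contains $T^*$, then $\mathrm{CC}(d_T)\ge3$.*

*Proof.* For each cluster $U$ of height at least two, choose $S(U)$ as in Lemma 12. Applying Lemma 8 at the shared minimizer gives a vector $b(U)$. For any $i\in S(U)$ and $j\in U^c$, every certificate for $\frac12(\delta_i+\delta_j)$ satisfies
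$$\langle g_i,b(U)\rangle=-1,\qquad\langle g_j,b(U)\rangle=1.\tag{6}$$

Call the two children $V,V'$ of $S(U)$ the *successors* of $U$. When their height is at least two, $b(V)\ne b(V')$. Indeed, for $i\in S(V)$ and $j\in S(V')$, (6) gives $\langle g_i,b(V)\rangle=-1$ and $\langle g_i,b(V')\rangle=1$.

We can therefore choose the following clusters.

- $V_1$ is a child of the root.
- $V_2$ is a successor of $V_1$ with $b(V_2)\ne b(V_1)$.
- $V_3$ and $V_3'$ are the successors of $V_2$.
- $V_4$ is a successor of $V_3$ with $b(V_4)\ne b(V_3)$.

Their depths are $1,4,7,10$, so all have height at least two.

Take a leaf $j\notin V_1$. For each $V\in\{V_3,V_3',V_4\}$, take $i\in S(V)$ and a certificate for $\frac12(\delta_i+\delta_j)$. By (6),
$$\langle g_i,b(V_1)\rangle=\langle g_i,b(V_2)\rangle=\langle g_i,b(V)\rangle=-1.$$
Two distinct vectors on which a linear functional equals $-1$ are linearly independent. So the equations for $b(V_1)$ and $b(V_2)$ determine $g_i$. It is the same vector $g$ in all three cases, and
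$$\langle g,b(V_3)\rangle=\langle g,b(V_4)\rangle=\langle g,b(V_3')\rangle=-1.$$

Finally, take $i\in S(V_4)$ and $j\in S(V_3')$. By (6), a certificate for this pair satisfies
$$\langle g_i,b(V_3)\rangle=\langle g_i,b(V_4)\rangle=-1,\qquad\langle g_i,b(V_3')\rangle=1.$$
The first two equations force $g_i=g$, and the third then contradicts $\langle g,b(V_3')\rangle=-1$. ∎
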